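# The Limits of Prompt Engineering under Token Decoding: Depth Determines the Optimal Approximation Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A soft prompt can steer a frozen transformer toward any smooth function. Nakada et al. (2025) proved that one seven-layer transformer with ReLU attention approximates $\beta$-times differentiable functions of $p$ variables with error $\tilde O(T^{-2\beta/p})$, using $T$ prompt tokens. Their transformer feeds real vectors back to itself, whereas a language model samples tokens from a finite vocabulary. We keep their architecture, prompts and positional encoding, restore the sampling step, and determine the best possible rate. With $m\ge3$ layers and $L\ge T$ generated tokens, it is
$$\Theta\Big(\big(T\cdot\min\{L,\ T^{3^{m-2}}\log L\}\big)^{-\beta/p}\Big).$$
The lower bound holds for every such model, with no limit on the size or precision of the prompt entries. One fixed model attains it. Thus longer generation helps polynomially up to a threshold set by the depth, and only logarithmically afterwards. For seven layers and polynomially long generation, the exponent $2\beta/p$ improves to $244\beta/p$ and no further. We also obtain a depth hierarchy that survives polynomially long chains of thought, and an exponential separation between softmax and ReLU attention.

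## 1 Introduction

Large language models are commonly adapted to a task without changing their weights. The user supplies a prompt, and the model writes a chain of thought (CoT) before it answers. This gives the user two resources: the prompt length $T$ and the number $L$ of generated tokens. A theory of prompting should say how much accuracy they buy, and how far one can replace the other.

Nakada et al. (2025) study this question through function approximation. Their prompt lists the weights of a neural network, and each generated token evaluates one layer of it. This yields error $\tilde O(T^{-2\beta/p})$ on the unit ball of $\mathcal C^\beta([0,1]^p)$, with $L$ proportional to $T$. Two issues remain. First, their lower bound (Corollary B.1) concerns only the transformer they construct. Second, as they point out, their generation rule appends the real output vector to the input and omits the sampling of a word. Their construction depends on this, because the generated vectors hold the hidden layers of the emulated network.

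We settle both issues for the model with sampling restored. One might expect depth to be irrelevant here, since a shallow transformer with CoT can already simulate a Turing machine. However, the machine must also *read* the real numbers in the prompt, and its only access to them is through the forward pass. We show that an $m$-layer model can read, up to constants, $\min\{L,\,T^{3^{m-2}}\log L\}$ bits per prompt token.

**Our Contributions.** Write $\kappa=3^{m-2}$.

1. We prove that every $m$-layer model with ReLU attention has worst-case error $\gtrsim(T\min\{L,T^\kappa\log L\})^{-\beta/p}$ when $T\le L$.
2. For each $m\ge3$ we construct one $m$-layer model that matches this bound for all $T\le L$, including the logarithm. Two layers already give $O(T^{-2\beta/p})$.
3. We deduce the optimal prompt length under polynomially long generation. We show that removing one layer can increase the required CoT from polynomial to exponential length, and that a single softmax head escapes the lower bound.

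**Organization of Paper.** Section 2 defines the model. Sections 3 and 4 give the lower bound and the construction. Section 5 derives their consequences, and Section 6 discusses limitations. Full proofs are in the Appendix.

### 1.1 Related Works

**Prompt Engineering Theory.** Universality of soft prompts was established by Wang et al. (2023) and Petrov et al. (2024). Hsu and Lai (2026) obtain Hölder rates for a random softmax layer. The closest work to ours is Nakada et al. (2025), whose gating of attention scores by ReLU hat functions we reuse. On the negative side, Meyer et al. (2026) bound the number of strings that prompts can elicit, assuming bounded embeddings and finite precision. We make neither assumption. To our knowledge, no matching bounds were known for soft prompts with a discrete CoT.

**Chain-of-Thought Theory.** Simulating a machine through its generated transcript follows Pérez et al. (2021) and Merrill and Sabharwal (2024). Computing counters by attention follows Bhattamishra et al. (2020). Enumerating transcripts, as in Joshi et al. (2025), gives the term $L$ in our lower bound. The term $T^\kappa\log L$ is the new part. Yang et al. (2026) show that the VC dimension of hard-attention transformers is essentially linear in depth for a given parameter count, whereas depth enters our bound through the exponent. Chen et al. (2024) separate depths in one forward pass, on a task that a short CoT makes easy.

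**Information in Real Parameters.** Storing data in the digits of a real parameter goes back to Siegelmann and Sontag (1994) and Bartlett et al. (1998). Yarotsky (2018) and Lu et al. (2021) use it for approximation, with lower bounds from sign-pattern counting (Warren, 1968; Goldberg and Jerrum, 1995). Koiran (1997) limits the power of real constants by bounding the degrees and coefficients of the polynomials a machine can test. Our lower bound is in this spirit. Our encoding of smooth functions is the multilevel quantization of Birman and Solomyak (1967).

### 1.2 Notation

Let $[n]=\{1,\dots,n\}$ and $\sigma(y)=\max\{y,0\}$. For positive integers $p,\beta$, the class $\mathcal C^\beta_{\rm u}$ consists of the functions on $[0,1]^p$ whose partial derivatives of order at most $\beta$ are continuous and bounded by $1$ in absolute value. Constants, including those in $O$, $\lesssim$ and $\asymp$, may depend on $p$, $\beta$ and the model, but not on $T$, $L$ or the target function. We put
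$$r_\ell=\frac{3^{\ell-1}-1}{2},\qquad\text{so that}\qquad r_1=0,\quad r_{\ell+1}=3r_\ell+1,\quad \kappa=2r_{m-1}+1. \tag{1.1}$$

## 2 Preliminaries

### 2.1 Transformers

We use the architecture of Nakada et al. (2025). Tokens lie in $\mathbb R^D$ with $D=4d+8$ and $d\ge p+1$. A layer applies attention and then a feed-forward map:
$$\mathrm{Attn}(H)_j=h_j+\sum_{(Q,K,V)}\sum_{j'}\sigma(\langle Qh_j,Kh_{j'}\rangle)Vh_{j'},\qquad \mathrm{FFN}(H)=H+W_2\sigma(W_1H).$$
The outer sum runs over finitely many heads. A composition of $m$ layers is denoted by $\mathrm{TF}_\Theta$. The inner sum may run over all positions, as in their paper, or over $j'\le j$ (causal masking). All our results hold in both cases.

### 2.2 Prompts and Decoding

Their positional encoding is $\mathrm{pos}(w,j,S)=(0_{3d+4},1,S,Sw,Sj)$. A *prompt* of length $T$ consists of a scale $S>0$ and tokens $(u_j,\mathrm{pos}(w_j,j,S))$ for $j\in[T]$, where $u_j\in\mathbb R^d$ and $w_j\in[2L]$. The input $x\in[0,1]^p$ follows in the *data token* $\big((x,1,0_{d-p-1}),\mathrm{pos}(0,T+1,S)\big)$.

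An *$m$-layer model* $\mathcal M$ consists of $\mathrm{TF}_\Theta$, a finite vocabulary $\mathcal V$, embeddings $E_a\in\mathbb R^d$ for $a\in\mathcal V$, a matrix $U\in\mathbb R^{\mathcal V\times D}$, and a map $\mathrm{ans}:\mathcal V^*\to\mathbb R$.

> **Algorithm 1 (Generation with token decoding).** Let $H$ be the prompt followed by the data token. For $t=1,\dots,L$:
> 1. Apply $U$ to the last column of $\mathrm{TF}_\Theta(H)$ to obtain logits $z$.
> 2. Sample $a_t$ from $\mathrm{softmax}(z)$.
> 3. Append $(E_{a_t},\mathrm{pos}(-t,T+1+t,S))$ to $H$.
>
> Return $\mathrm{ans}(a_1,\dots,a_L)$.

The positional part in step 3 is the one that generated tokens carry in their Theorem C.1. All our results also hold for greedy decoding with a fixed tie-breaking rule.

**Definition 2.1.** A prompt *approximates $f$ within $\varepsilon$* if, for every $x\in[0,1]^p$, Algorithm 1 returns a number within $\varepsilon$ of $f(x)$ with probability at least $2/3$. Let $\mathcal E_{\mathcal M}(T,L)$ be the infimum of those $\varepsilon$ for which every $f\in\mathcal C^\beta_{\rm u}$ is approximated within $\varepsilon$ by some prompt of length at most $T$.

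## 3 Lower Bounds of Prompts for Smooth Functions

Our first result applies to every choice of weights, width, vocabulary and answer map.

**Theorem 3.1.** *Let $m\ge2$, $\kappa=3^{m-2}$, and let $\mathcal M$ be any $m$-layer model. For all $T,L\ge1$, with $n=T+L+1$,*
$$\mathcal E_{\mathcal M}(T,L)\gtrsim\Big(T\cdot\min\{L+\log n,\ T^{\kappa}\log n\}\Big)^{-\beta/p}.$$

*Proof Sketch.* Once we fix which ReLUs are active, every quantity in a forward pass is a polynomial in the prompt. There are exponentially many transcripts, but they lead to few distinct polynomials.

In the first layer, the score of a generated token against a prompt token is affine in time. The tokens therefore fall into $O(T)$ groups. Within a group, all hidden states are combinations of $O(1)$ polynomials, with integer coefficients of size $n^{O(1)}$. Each later layer multiplies a query by a key and a value that come from a common group. So $g$ generating polynomials become $O(Tg^3)$, which is the recursion (1.1).

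In the last layer only one query matters, and it suffices to describe the sum of key–value products. This takes $O(Tg^2)=O(T^\kappa)$ integers. Hence only $n^{O(T^\kappa)}$ polynomials are ever tested on a given input. Counting their sign patterns gives the bound. Appendix A contains the proof.

**Remark 3.1.** The saturation in $L$ does not depend on the linear positional encoding. If generated tokens carry any positional encoding with integer entries of size $n^{O(1)}$, scaled by $S$, the theorem holds with $3\kappa$ in place of $\kappa$.

## 4 Prompting Transformers to Attain the Lower Bound

We next show that the count above loses nothing.

**Theorem 4.1.** *Fix $p,\beta$ and $m\ge2$. There is an $m$-layer model $\mathcal M^*_m$ such that for all $1\le T\le L$ with $L\ge2$,*
$$\mathcal E_{\mathcal M_m^*}(T,L)\lesssim\begin{cases}\big(T\cdot\min\{L,\ T^\kappa\log L\}\big)^{-\beta/p},&m\ge3,\\[2pt] T^{-2\beta/p},&m=2.\end{cases}$$
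*Its feed-forward maps are the identity, and it prints its answer as a binary numeral.*

Since $\log n\asymp\log L$ in this range, Theorems 3.1 and 4.1 match up to constants for every $m\ge3$.

*Proof Sketch.* We divide the domain into about $T$ cubes and store a $B$-bit description of $f$ on each cube in one real number of the prompt. The model finds the cube containing $x$ and reads this number by binary search. The search needs the weights $2^{-1},\dots,2^{-B}$, and a prompt can list only $O(T)$ of them.

We therefore write the exponent in mixed radix and express each weight as a product of $\kappa$ entries from tables of size $T$. The model first generates *catalogues*: runs of tokens that enumerate tuples of table indices. One attention step multiplies a query of $r$ factors by the key and value of a catalogue token, which together hold $2r+1$ factors. This realizes the recursion (1.1) exactly. Repeating a catalogue token $2^i$ times supplies a further factor $2^i$, which gains the $\log L$. Appendix B contains the proof.

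## 5 Consequences for Prompt Engineering

The proofs for this section are in Appendix C.

### 5.1 Longer Generation Shortens Prompts, up to a Limit

**Corollary 5.1.** *Fix $m\ge3$ and $A\ge p/\beta$, and allow $L\le\varepsilon^{-A}$ generated tokens. As $\varepsilon\to0$, a prompt length of order*
$$\left(\frac{\varepsilon^{-p/\beta}}{\log(1/\varepsilon)}\right)^{1/(3^{m-2}+1)}$$
*is necessary for every $m$-layer model to reach error $\varepsilon$, and is sufficient for $\mathcal M_m^*$.*

Up to logarithms, the best errors with polynomially long generation are as follows.

| Layers | 2 | 3 | 4 | 7 |
|---|---|---|---|---|
| Optimal error | $T^{-2\beta/p}$ | $T^{-4\beta/p}$ | $T^{-10\beta/p}$ | $T^{-244\beta/p}$ |

The gain requires $L\gg T$. When $L=T$, our theorems show that $T^{-2\beta/p}$ is the optimal order at every depth $m\ge2$. In that regime the rate of Nakada et al. (2025) survives decoding, needs only two layers, and holds without logarithmic factors.

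### 5.2 Chain of Thought Cannot Cheaply Replace a Layer

**Corollary 5.2.** *Let $m\ge2$ and $\kappa=3^{m-2}$. For every $m$-layer model $\mathcal M$ there is $c>0$ such that, for all large $T$,*
$$\mathcal E_{\mathcal M}(T,L)\le\mathcal E_{\mathcal M^*_{m+1}}(T,T^{3\kappa})\quad\Longrightarrow\quad L\ge\exp(cT^{2\kappa}).$$

No complexity assumption is needed, and $\mathcal M$ may have any fixed width.

### 5.3 One Softmax Head Removes the Saturation

ReLU attention is often used as a tractable substitute for softmax attention. For reading a soft prompt, the two differ exponentially.

**Corollary 5.3.** *With one prompt token, every model of Section 2, of any depth, needs $L\ge\exp(c\,\varepsilon^{-p/\beta})$ to reach a small error $\varepsilon$. If one head may use softmax weights, there is a two-layer model for which one prompt token and $L=O(\varepsilon^{-p/\beta})$ suffice.*

## 6 Discussion

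Under token decoding, the value of a soft prompt depends on how much of it the model can read. For ReLU attention this amount grows linearly with the generation length up to about $T^{3^{m-2}}$ tokens, and logarithmically beyond that point. This gives an inference-time scaling law of the kind that Nakada et al. (2025) ask for.

Like their results, ours assume exact arithmetic. The prompts of Theorem 4.1 contain large and very precise numbers, and the width, number of heads and constants grow with $m$. The construction marks the limit of what is possible and is not a practical recipe. For $m=2$ our bounds differ by a factor of at most $O((\log L)^{\beta/p})$. We have not determined the rate for one layer, for $L\ll T$, or for general softmax models.

# Appendix

Appendix A proves the lower bound, Appendix B gives the construction, and Appendix C proves the corollaries.

## A Technical Details and Proofs for Section 3

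### A.1 Theoretical Results

We use a weak form of Warren's bound that includes zero signs.

**Lemma A.1** (Warren, 1968; Goldberg and Jerrum, 1995). *Let $s,\delta,W\ge1$. Any $s$ real polynomials of degree at most $\delta$ in $W$ variables realize at most $(8e\delta s)^W$ sign vectors in $\{-,0,+\}^s$.*

Consider prompts of length exactly $T$. Let $\theta\in\mathbb R^{DT+1}$ list all entries of the prompt tokens and the scale $S$, with no constraint imposed. Fix a set $X\subset[0,1]^p$ of $N$ points. A *context* is a point of $X$ together with a string over $\mathcal V$ of length less than $L$.

Put $\eta=1/(4|\mathcal V|L)$. The *tests* of a forward pass are the following quantities:

- the arguments of all ReLUs in layers $1,\dots,m-1$;
- the arguments of the ReLUs in layer $m$ that update the last token;
- the numbers $z_a-z_{a'}-i\eta$, for $a,a'\in\mathcal V$ and integers $|i|\le\eta^{-2}$.

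Call $\theta$ and $\theta'$ *equivalent* if every test has the same sign under both, in every context.

A ReLU is *active* if its argument is positive. Masked pairs count as inactive. Given $\theta_0$ and a context, we *freeze* the forward pass by replacing each ReLU that is active at $\theta_0$ with the identity, and every other ReLU with zero. Each hidden coordinate and each test then becomes a polynomial in $\theta$ of degree at most $3^m$. This polynomial depends only on the context and on the activations that precede it. Let $\mathcal F$ be the set of all frozen tests, over all $\theta_0$ and all contexts.

**Lemma A.2.** $|\mathcal F|\le N\,n^{O(T^\kappa)}$.

**Lemma A.3.** *The number of equivalence classes is at most $\exp\big(O(T(\log N+\Lambda))\big)$, where $\Lambda=\min\{L+\log n,\ T^\kappa\log n\}$.*

### A.2 Proofs

*Proof of Lemma A.2.* Fix $x\in X$. A *small combination* of a list $G$ of polynomials is an integer combination whose coefficients have absolute sum at most $n^C$. The constant $C$ may grow from one layer to the next. A list $G$ has $n^{O(|G|)}$ small combinations.

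Write $GG'$ for the list of pairwise products of two lists. Let $\Gamma$ be the finite list of products of at most three entries of the weight matrices, including the empty product.

**Part (a): the first layer.** Call the prompt tokens and the data token *initial*. A token generated at time $t$ with symbol $a$ has the form $e_a+tv$, where $e_a$ and $v$ are vectors of polynomials in $\theta$ that do not depend on $t$. For a given head, symbol $a$ and initial token $h_j$, the score $\langle Q(e_a+tv),Kh_j\rangle$ at $\theta_0$ is affine in $t$. It is therefore positive on an initial or final segment of $[L]$.

The *type* of the pair ($\theta_0$, context) consists of three pieces of first-layer data:

1. these $O(T)$ segments;
2. the set of active scores between initial tokens;
3. for each head, initial token $j$, symbol $a$ and $i\in\{0,1,2\}$, the sum of $t^i$ over the generated tokens with $a_t=a$ to which $j$ actively attends.

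Items 1 and 3 are described by $O(T)$ integers of size $n^{O(1)}$. Item 2 is determined by the signs of $O(T^2)$ fixed polynomials of degree at most two in $DT+1$ variables. By Lemma A.1, there are $n^{O(T)}$ types in total. Fix one.

A generated token contributes $\langle Qh_j,K(e_a+tv)\rangle V(e_a+tv)$ to an initial token $j$ that actively attends to it. This is quadratic in $t$. Hence items 2 and 3 determine the frozen attention output at every initial token.

The endpoints in item 1 cut $[L]$ into $O(T)$ intervals. Let each initial token form its own *group*, and group the generated tokens by interval $I$ and symbol $a$. There are $O(T)$ groups. At a token $t$ of the group $(I,a)$, the frozen attention output is
$$e_a+tv+P_{I,a}+tP'_{I,a}+\sum_{(Q,K,V)}\ \sum_{t'\text{ active}}\langle Q(e_a+tv),K(e_{a_{t'}}+t'v)\rangle\,V(e_{a_{t'}}+t'v).$$
Here $P_{I,a}+tP'_{I,a}$ is the contribution of the initial tokens, and the type determines $P_{I,a}$ and $P'_{I,a}$. Expanding the last sum in powers of $t$ and $t'$ gives a small combination of $O(1)$ fixed vectors of polynomials.

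A frozen feed-forward map sends small combinations of $G$ to small combinations of $\Gamma G$. So each group $\gamma$ has a list $G_1(\gamma)$ of length $O(1)$, determined by the type, for which the following holds with $\ell=1$:

> $(*)$ After either sublayer of layer $\ell$, every frozen coordinate of every token in $\gamma$ is a small combination of $G_\ell(\gamma)$.

**Part (b): the middle layers.** Define
$$G_\ell^{(2)}=\bigcup_{\gamma'}G_\ell(\gamma')G_\ell(\gamma'),\qquad G_{\ell+1}(\gamma)=\Gamma\Gamma\big(G_\ell(\gamma)\cup G_\ell(\gamma)G^{(2)}_\ell\big).$$
In layer $\ell+1$, a frozen head adds $VZ_jK^\top Qh_j$ to token $j$, where
$$Z_j=\sum_{j'\text{ active for }j}h_{j'}h_{j'}^\top. \tag{A.1}$$
Whatever the active set is, the entries of $Z_j$ are small combinations of $G_\ell^{(2)}$. Thus $(*)$ passes from $\ell$ to $\ell+1$.

If $g_\ell=\max_\gamma|G_\ell(\gamma)|$, then $|G^{(2)}_\ell|=O(Tg_\ell^2)$ and $g_{\ell+1}=O(Tg_\ell^3)$. By (1.1),
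$$g_\ell=O(T^{r_\ell}),\qquad |G^{(2)}_{m-1}|=O(T^{\kappa}).$$

**Part (c): counting the tests.** A first-layer score is determined by a head, two positions and their symbols, so there are $O(n^2)$ of them.

By $(*)$, a frozen token within the first $m-1$ layers has $n^{O(T^{r_{m-1}})}$ possible values. Each feed-forward argument in these layers, and each score in layers $2,\dots,m$, is one of $O(1)$ fixed functions of at most two such tokens.

The output of the $m$-th attention sublayer at the last token is determined by that token's input and one matrix (A.1) per head. It therefore has $n^{O(T^\kappa)}$ possible values. Each value leads to $O(1)$ feed-forward arguments, $O(1)$ activation patterns, and $O(L^2)$ logit tests.

Multiplying by the numbers of types and of points $x$ proves the lemma. ∎

*Proof of Lemma A.3.* Suppose $\theta$ and $\theta'$ give the same sign to every member of $\mathcal F$, and fix a context. If their activations agree before some sublayer, then the tests of that sublayer at $\theta$ and $\theta'$ are values of the same members of $\mathcal F$. So their signs agree. By induction this holds for all tests, including the logit tests, and $\theta,\theta'$ are equivalent. Lemmas A.1 and A.2 now give the bound with $T^\kappa\log n$.

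For the other bound, note that there are at most $N(2|\mathcal V|)^L$ contexts, each with $O(n^2)$ tests. Reveal the signs in all contexts one sublayer at a time, and reveal the logit tests last. Given the earlier signs, the tests in each of these $2m+1$ rounds are fixed polynomials. By Lemma A.1, each round multiplies the number of classes by at most $\exp(O(T(\log N+L+\log n)))$. ∎

*Proof of Theorem 3.1.* We first compare the transcripts of equivalent prompts. Let $z,z'$ be their logits in a common context. The tests with $i=0$ show that $z$ and $z'$ have the same maximizers, so greedy decoding gives identical transcripts.

For sampling, let $a^*$ be a common maximizer. The numbers $z_a-z_{a^*}$ and $z'_a-z'_{a^*}$ are nonpositive. They either differ by at most $\eta$ or both lie below $-1/\eta$. In both cases their exponentials differ by at most $\eta$. Both normalizing sums are at least $1$, so the next-token distributions are within $|\mathcal V|\eta=1/(4L)$ in total variation. Coupling step by step, the transcript distributions at each $x\in X$ are within $1/4$.

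Now let $X=\{x_1,\dots,x_N\}$ be the centers of the $N=g^p$ grid cubes of side $1/g$. Fix a smooth $\psi$ supported in $(-1/2,1/2)^p$ with $\psi(0)=1$. For a suitable constant $c>0$, all the functions
$$f_s(x)=c\,g^{-\beta}\sum_{i\in[N]}s_i\,\psi(g(x-x_i)),\qquad s\in\{\pm1\}^N,$$
belong to $\mathcal C^\beta_{\rm u}$.

Suppose $\mathcal E_{\mathcal M}(T,L)<cg^{-\beta}$. Then each $s$ has a prompt under which the answer at $x_i$ has sign $s_i$ with probability at least $2/3$, for every $i$. For distinct $s,s'$, the transcript distributions at some $x_i$ are at distance at least $1/3$. The two prompts therefore have different lengths or are inequivalent. Summing Lemma A.3 over lengths gives
$$2^N\le T\exp\big(O(T(\log N+\Lambda))\big).$$
Since $\Lambda\ge\log n$, we get $N/T\lesssim\log(2+N/T)+\Lambda$, and hence $N\le C'T\Lambda$. For the least $g$ with $g^p>C'T\Lambda$ we must then have $\mathcal E_{\mathcal M}(T,L)\ge cg^{-\beta}\gtrsim(T\Lambda)^{-\beta/p}$. ∎

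*Proof of Remark 3.1.* Skip Part (a). Let each initial token be a group, and let all generated tokens form one more group. The input tokens are then small combinations of lists of length $O(1)$. The recursion of Part (b) starts one layer earlier, which replaces $2r_{m-1}+1$ by $2r_m+1=3\kappa$. The rest is unchanged. ∎

## B Technical Details and Proofs for Section 4

We encode $f$ by binary words, describe a machine that reads them, and then simulate the machine with $m$ layers.

### B.1 A Locally Decodable Description of a Smooth Function

A *cube of level $l$* is a half-open dyadic cube of side $2^{-l}$ in $[0,1)^p$.

**Lemma B.1.** *There are a constant $b$ and a multitape Turing machine, both depending only on $p$ and $\beta$, with the following property. For $f\in\mathcal C^\beta_{\rm u}$ and $0\le J_0\le J$, each cube of level $J_0$ can be assigned a word of at most $b(J_0+2\cdot2^{p(J-J_0)})$ bits. Suppose the machine is given $J_0$, $J$, a point $\tilde x\in[0,1)^p$ with $h\ge J$ binary digits per coordinate, and the word of the cube containing $\tilde x$. Then it prints $f(\tilde x)$ with error $O(2^{-J\beta})$, in time $O(\text{word length})+\mathrm{poly}(h)$.*

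*Proof.* We define a polynomial $P_\Delta$ for each cube $\Delta$, by induction on its level $l$. Let $x_\Delta$ be the lower corner of $\Delta$, and put $y=2^l(x-x_\Delta)$. Let $P^*_\Delta$ be the Taylor polynomial of $f$ at $x_\Delta$ of degree $\beta-1$. Let $P^-$ be the polynomial of the parent cube, with $P^-=0$ when $l=0$.

Expand $P^*_\Delta-P^-$ in the basis $2^{-l\beta}y^\alpha$, $|\alpha|<\beta$. Round the coefficients to integers $c_{\Delta,\alpha}$, and set
$$P_\Delta=P^-+2^{-l\beta}\sum_{|\alpha|<\beta}c_{\Delta,\alpha}y^\alpha.$$
On $\Delta$, both $|P_\Delta-P^*_\Delta|$ and $|P^*_\Delta-f|$ are $O(2^{-l\beta})$, regardless of $P^-$. The same bounds for the parent, or $|f|\le1$ when $l=0$, give $|P^*_\Delta-P^-|=O(2^{-l\beta})$ on $\Delta$. By equivalence of norms on polynomials of degree less than $\beta$, the integers $c_{\Delta,\alpha}$ are bounded. They fit in a record of $b=O(1)$ bits.

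The word of a cube of level $J_0$ lists the records of its $J_0$ ancestors, of the cube itself, and of its descendants down to level $J$. The records are ordered by level and then lexicographically.

The machine computes in binary the positions of the $J+1$ records of the cubes containing $\tilde x$. It collects them in one scan, counting down each gap on a second tape at constant amortized cost per cell. It then evaluates $P_\Delta(\tilde x)$ exactly for the cube $\Delta\ni\tilde x$ of level $J$. ∎

### B.2 A Machine That Reads the Description

**Parameters.** We will give a fixed program that runs in at most $C_1L_0$ steps, where $C_1\ge1$ depends only on $m,p,\beta$. Take $L_0=\lfloor L/C_1\rfloor$ and replace $T$ by $\min\{T,L_0\}$. This changes the claimed bound only by a constant factor.

The answer map reads the printed numeral, clips it to $[-1,1]$, and returns $0$ if there is none. The error is thus always at most $2$, and we may assume $L_0\ge4$. Put
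$$k=\lfloor\tfrac12\log_2L_0\rfloor,\qquad q=\begin{cases}k,&m\ge3,\\1,&m=2,\end{cases}\qquad R=\min\{T,\lfloor(L_0/q)^{1/\kappa}\rfloor\},\qquad B=qR^\kappa.$$
Then $T\lesssim B\le L_0$ and $B\asymp\min\{L_0,qT^\kappa\}$. It suffices to achieve error $O((TB)^{-\beta/p})$.

Let $J_0$ be the largest integer with $2^{pJ_0}\le T$. We may assume $B\ge\max\{4b,2bJ_0\}$, since otherwise $TB$ is bounded. Let $J$ be the largest integer with $2^{p(J-J_0)}\le B/(4b)$. Then $2^{pJ}\asymp TB$ and $J\le2\log_2L_0\le8k$.

The words of Lemma B.1 have at most $B$ bits, and we pad them with zeros to length $B$. If the cube with lexicographic index $i\in\{0,\dots,2^{pJ_0}-1\}$ has the word $\xi_1\cdots\xi_B$, put
$$\mathrm{word}(i)=\sum_{s=1}^B\xi_s2^{-s}+2^{-B-1}.$$

**The machine.** It has finitely many states, integer counters and binary tapes, and one real *accumulator*. Counters, cells and the accumulator start at zero. The position of each tape head is one of the counters. Other counters include $c_0,\dots,c_\kappa$, $c_*$, and $y_{i,s}$ for $i\in[p]$, $s\in[8\beta]$.

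Each state has a *probe*, of one of four kinds:

- **(T1)** $\frac12$ plus a fixed integer combination of $1$, the time, the counters, and the parameters $R,q,k,2^k,B,J_0,J,t_*$, where $t_*$ is chosen below;
- **(T2)** the scanned cell of a tape, minus $\frac12$;
- **(T3)** $x_i-\sum_s y_{i,s}2^{-ks}$;
- **(T4)** $\mathrm{word}(c_*)$ minus the accumulator.

Each step has an outcome $+$ or $-$. The state and the outcome determine the next state and at most one of the following actions:

- change a counter or a scanned cell by $\pm1$;
- print a character;
- emit a *mark* of a color $\ell\in[m-2]$;
- add to the accumulator, or subtract from it, the weight
$$\omega=2^{c_0-q}\prod_{i=1}^\kappa2^{-qc_iR^{\kappa-i}}. \tag{B.1}$$

Put $\mu=\min\{2^{-B-1},2^{-8\beta k}\}$. A run is *valid* if the outcome equals the sign of the probe whenever the probe has absolute value at least $\mu$. In a valid run, (T1) and (T2) are always answered correctly. The machine can therefore execute counter loops and simulate multitape Turing machines with constant overhead.

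**The program.** Throughout, $0\le c_0<q$ and $0\le c_1,\dots,c_\kappa<R$.

*Phase 1: catalogues.* This phase is empty if $m=2$. Otherwise let $\nu=\kappa/3$. For $\ell=1,\dots,m-2$ in turn, write *catalogue $\ell$* as follows. Run $(c_1,\dots,c_\nu)$ lexicographically through $\{0,\dots,R-1\}^\nu$. For each tuple and each $c_0\in\{0,\dots,q-1\}$, emit $2^{c_0}$ marks of color $\ell$. The number $2^{c_0}$ is maintained by doubling an auxiliary counter. Reset the counters at the end. This takes $O(R^\nu2^q)=O(L_0^{1/3}L_0^{1/2})$ steps.

*Phase 2: locating $x$.* For each $i$, process $s=1,\dots,8\beta$ in order. While $y_{i,s}<2^k-1$, increment it and apply (T3). On a negative outcome, undo the increment and move to the next $s$.

Let $\tilde x_i^{(s)}=\sum_{s'\le s}y_{i,s'}2^{-ks'}$. By induction on $s$,
$$-\mu\le x_i-\tilde x_i^{(s)}\le2^{-ks}+\mu.$$
The left inequality holds because only increments with positive outcome are kept. The right one follows from the negative outcome if there was one, and from the inequality for $s-1$ if $y_{i,s}$ reached $2^k-1$. We obtain $\tilde x\in[0,1)^p$ with $\|x-\tilde x\|_\infty\le2\cdot2^{-J\beta}$.

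By counting, write $k,J_0,J$ and $\tilde x$ on tape in binary. Then set $c_*$ to the index of the cube of level $J_0$ containing $\tilde x$. The phase takes $O(2^k+T+\mathrm{poly}(k))=O(L_0)$ steps.

*Phase 3: reading the word.* Let $t_*=O(L_0)$ exceed the duration of Phases 1 and 2 in every valid run. Wait until time $t_*$. Run $(c_1,\dots,c_\kappa)$ lexicographically through $\{0,\dots,R-1\}^\kappa$, and for each tuple run $c_0$ from $q-1$ down to $0$. By (B.1), the successive weights are $2^{-1},2^{-2},\dots,2^{-B}$.

In each round, add $\omega$ and apply (T4). On a negative outcome, subtract $\omega$. On a positive outcome, write $1$ on a tape. Either branch takes one step. Then advance the head of that tape.

Before round $s$, the accumulator equals $\sum_{s'<s}\xi_{s'}2^{-s'}$. The probe in that round is $(\xi_s-1)2^{-s}$ plus a number in $[2^{-B-1},\,2^{-s}-2^{-B-1}]$. It has absolute value at least $\mu$ and is positive exactly when $\xi_s=1$. So the loop copies the word to tape. It takes $O(B)$ steps, since counter resets have constant amortized cost.

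*Phase 4: answering.* Run the machine of Lemma B.1 on $\tilde x$, and then idle.

Every valid run prints its answer within $O(L_0)$ steps. Since $f$ is Lipschitz, the error is $O(2^{-J\beta})=O((TB)^{-\beta/p})$. We also record a property of the schedule:

> **(S)** During the loop that writes any one catalogue, and during the loop of Phase 3, $c_1$ is a nondecreasing function of time with at most $R\le T$ values. This function is the same for every $x$ and every valid run.

### B.3 Proof of Theorem 4.1

The vocabulary consists of the pairs (state, outcome), with one-hot embeddings that avoid the first $p+1$ coordinates. The data token serves as the token of time $0$. It performs no action and leads to the start state. We call it and the generated tokens *time tokens*. Their indicator $\iota$ is a linear function of the token.

Take $S=1$ and all $w_j=1$. The linear function $1-\iota-w$ equals $t$ at the token of time $t$ and vanishes at prompt tokens. The prompt embeddings occupy their own coordinates, called *entries*, which vanish at time tokens. One entry equals $1$ at every prompt token.

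A *feature* is a fixed linear function of the hidden state that vanishes at prompt tokens. Each head has features as its query coordinates and writes to a fresh coordinate, which is available once $d$ is a large enough constant. Consequently prompt tokens never change, and the output of a head is again a feature.

A score may be any finite sum of products of a feature of the querying token with a feature or entry of the attended token. If the value is a feature, only time tokens contribute. If it is an entry, only prompt tokens contribute.

For $i\in\mathbb Z$ and $\zeta\in[0,1]$, we have
$$\sigma(i+1)-\sigma(i)=\mathbb I\{i\ge0\}, \tag{B.2}$$
$$\sigma(\zeta+2i)-2\sigma(\zeta+2i-1)+\sigma(\zeta+2i-2)=\zeta\,\mathbb I\{i=0\}. \tag{B.3}$$
These use two and three heads, respectively. In Parts (a)–(d), assume that the transcript so far is a prefix of a valid run.

**Part (a): layer 1.** By (B.2), each counter $c(t)=\sum_{t'\le t}\delta_c(t')$ becomes a feature, where $\delta_c(t')$ is the increment prescribed by the symbol at time $t'$. So does any *step function*
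$$\rho(t)=\sum_{j\in[T]}v_j\,\mathbb I\{t\ge s_j\},$$
whose jumps $v_j\in\mathbb R$ and thresholds $s_j\in\mathbb Z$ are entries. In particular, any constant chosen in the prompt becomes a feature at all time tokens. Heads with score $\iota(t)\iota(t')$ copy $x$ from the data token to all time tokens.

By (S), for any *table* $\tau:\{0,\dots,R-1\}\to[0,1]$, there is a step function with values in $[0,1]$ that equals $\tau(c_1(t))$ throughout the loop of a given catalogue. The same holds for the loop of Phase 3.

**Part (b): the simple probes.** Let $\lambda,\lambda'>0$ be constants stored in the prompt.

Layer 2 can form any linear combination of first-layer features with coefficients chosen in the prompt. To do so, store the coefficients as entries of the first prompt token, with zeros in the other prompt tokens, and use $y=\sigma(y)-\sigma(-y)$. This gives $\lambda$ times each probe (T1) and (T3). It also gives $\lambda'\,\mathbb I\{\text{the current state is }s\}$ for each state $s$.

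Consider a tape with head counter $c$, and let $\delta(t')$ be the change made to its scanned cell at time $t'$. At the last token $t$, the scanned cell equals $\sum_{t'}\delta(t')\,\mathbb I\{c(t')=c(t)\}$. This is an instance of (B.3) with $\zeta=1$. Since $\lambda$ is a feature at both tokens, we may multiply the three scores by $\lambda$. This gives $\lambda$ times (T2).

Finally, $\lambda\cdot\mathrm{word}(c_*(t))$ is a step function of $c_*(t)$ with at most $T$ jumps, so layer 2 computes it by (B.2). Only the accumulator remains.

**Part (c): products of table entries.** A *product of order $r$* is a function
$$F(t)=\rho(t)\prod_{s=1}^r\tau_s(c_{i_s}(t)),$$
where $\rho$ is a step function with values in $[0,1]$, the $\tau_s$ are tables, and $i_s\in[\kappa]$.

*Claim.* Let $1\le\ell\le m-1$, and let $F$ have order $r_\ell$. After layer $\ell$ there is a feature $\hat F$ with values in $[0,1]$ that equals $F$ at all times after catalogue $\ell-1$ (at all times, if $\ell=1$). If $\ell\ge2$, another feature equals $2^{c_0(t)}F(t)$ at those times. The heads depend only on $m$, $\ell$ and the indices $i_s$. The step function and the tables enter only through the prompt.

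The case $\ell=1$ is Part (a). Suppose the claim holds for some $\ell\le m-2$. Put $r=r_\ell$, so that $2r+1=3^{\ell-1}\le\nu$. Write a product of order $r_{\ell+1}=3r+1$ as
$$F(t)=F_{\rm qry}(t)\prod_{s=1}^{2r+1}\tau_s(c_{i_s}(t)),$$
with $F_{\rm qry}$ of order $r$. Let $\rho'$ be a step function with values in $[0,1]$ that equals $\tau_1(c_1(t'))$ in catalogue $\ell$. Define two more products of order $r$:
$$F_{\rm key}(t')=\rho'(t')\prod_{s=2}^{r+1}\tau_s(c_s(t')),\qquad F_{\rm val}(t')=\prod_{s=r+2}^{2r+1}\tau_s(c_s(t')).$$
The induction hypothesis provides features for all three products, computed in parallel.

Let $e(t)$ denote either $0$ or $c_0(t)$. Let $\mathrm{mark}_\ell(t')$ indicate a mark of color $\ell$. Define the integer addresses
$$\alpha(t)=\sum_{s=1}^{2r+1}c_{i_s}(t)R^{s-1}+e(t)R^\nu,$$
$$\alpha'(t')=\sum_{s=1}^{\nu}c_s(t')R^{s-1}+c_0(t')R^\nu+(1-\mathrm{mark}_\ell(t'))\,qR^\nu.$$
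The constants $R^s$ and $qR^\nu$ are features at both tokens, so $\alpha'(t')-\alpha(t)$ is an admissible score. By (B.3), three heads in layer $\ell+1$ compute
$$\sum_{t'}\hat F_{\rm qry}(t)\,\hat F_{\rm key}(t')\;\mathbb I\{\alpha'(t')=\alpha(t)\}\;\hat F_{\rm val}(t'). \tag{B.4}$$

Since $\alpha(t)<qR^\nu$, the addresses agree exactly when $t'$ is a mark of color $\ell$ with
$$c_s(t')=c_{i_s}(t)\ \ (s\le2r+1),\qquad c_s(t')=0\ \ (2r+1<s\le\nu),\qquad c_0(t')=e(t).$$
For $e=0$ there is at most one such mark, so (B.4) always lies in $[0,1]$.

If $t$ comes after catalogue $\ell$, there are exactly $2^{e(t)}$ such marks. They all precede $t$, so a causal mask does not hide them. They all follow catalogue $\ell-1$, so the three features in (B.4) have their intended values. Hence (B.4) equals $2^{e(t)}F(t)$, and the claim follows.

**Part (d): the accumulator.** Put $r=r_{m-1}$, so that $\kappa=2r+1$. Let $\tau_i(c)=2^{-qcR^{\kappa-i}}$. Let $\rho$ be a step function with values in $[0,1]$ that equals $2^{-q}\tau_1(c_1(t))$ in the loop of Phase 3. In that loop, (B.1) factors as $\omega=F_1F_2$, where
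$$F_1=\rho\prod_{i=2}^{r+1}\tau_i(c_i),\qquad F_2=2^{c_0}\prod_{i=r+2}^{2r+1}\tau_i(c_i).$$
Part (c) provides corresponding features $\hat F_1\in[0,1]$ and $\hat F_2$ after layer $m-1$. For $m=2$ we have $c_0=0$ and take $\hat F_2=\iota$.

Let $\mathrm{add}(t')$ indicate an addition to the accumulator. In layer $m$, use a head with score $\lambda\,(\hat F_1(t')-\iota(t')+\mathrm{add}(t'))$ and value $\hat F_2(t')$. The score is nonpositive unless $\mathrm{add}(t')=1$. The head therefore outputs $\lambda\sum_{t'}\mathrm{add}(t')\,\omega(t')$. A second head does the same for subtractions. Together with Part (b), this gives $\lambda$ times (T4).

**Part (e): decoding.** Let $\pi_s$ be the feature that holds $\lambda$ times the probe of state $s$. Choose $U$ so that
$$z_{(s,+)}=\lambda'\,\mathbb I\{\text{the current state is }s\}+\pi_s,\qquad z_{(s,-)}=\lambda'\,\mathbb I\{\text{the current state is }s\}.$$
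Take $\lambda\ge\mu^{-1}\log(6L)$. When the current probe has absolute value at least $\mu$, the wrong outcome then has probability at most $1/(6L)$.

The features $\pi_s$ do not depend on $\lambda'$. They are continuous in $x$, and so are bounded over $[0,1]^p$ and the finitely many strings of length at most $L$. We can thus choose $\lambda'$ so large that symbols of the other states have total probability at most $1/(6L)$.

By a union bound, the sampled transcript is a valid run with probability at least $2/3$. The greedy transcript is always a valid run. By Section B.2, the answer then has error $O((TB)^{-\beta/p})$. The weights, dimension and vocabulary depend only on $m,p,\beta$. ∎

## C Proofs for Section 5

*Proof of Corollary 5.1.* Put $N=\varepsilon^{-p/\beta}$. By Theorem 3.1, error $\varepsilon$ requires $T^{\kappa+1}\log(T+L+1)\gtrsim N$. Either $T>N$, or the logarithm is $O(\log N)$. Both cases give the lower bound.

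Conversely, take $L=\lfloor N\rfloor$ and $T=\lceil C(N/\log N)^{1/(\kappa+1)}\rceil$ with $C\ge1$. For small $\varepsilon$ we have $T\le L$ and $T\min\{L,T^\kappa\log L\}\ge CN/2$. Theorem 4.1 gives error below $\varepsilon$ once $C$ is large. ∎

*Proof of Corollary 5.2.* Theorem 4.1 with $m+1$ layers gives $\mathcal E_{\mathcal M^*_{m+1}}(T,T^{3\kappa})\lesssim T^{-(3\kappa+1)\beta/p}$. By Theorem 3.1, matching this with $\mathcal M$ requires $T^{\kappa+1}\log(T+L+1)\gtrsim T^{3\kappa+1}$. ∎

*Proof of Corollary 5.3.* The first statement is Theorem 3.1 with $T=1$. A one-layer model is covered by appending an identity layer.

For the second statement, modify the two-layer construction of Appendix B. Take $T=1$, $J_0=0$ and $B=L_0$. In Phase 3, let a single counter $c$ run from $1$ to $B$, and use the weight $\omega=2^{-c}$. The program still takes $O(L_0)$ steps, and its error is $O(L^{-\beta/p})$. Only the implementation of (T4) changes.

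Let $\mathrm{sub}(t')$ indicate a subtraction. Layer 1 computes $\lambda\,\mathrm{add}(t')$ and $\lambda\,\mathrm{sub}(t')$ by attending to the prompt token. In layer 2, use a softmax head with score $-(\ln2)\,\iota(t)\,c(t')$, which is zero at the prompt token. Let its value be $\lambda\cdot\mathrm{word}(0)$ at the prompt token and $\lambda(\mathrm{sub}(t')-\mathrm{add}(t'))$ at time tokens. At the last token, this head outputs
$$\frac{\lambda\,(\mathrm{word}(0)-\text{accumulator})}{Z},\qquad Z=1+\sum_{t'}2^{-c(t')}\in[1,L+1].$$
This has the sign of (T4). Part (e) applies after multiplying $\lambda$ by $L+1$. ∎
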